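# The Exact Sample Complexity of Mining Frequent Sequential Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Frequent sequential patterns can be approximated by mining a random sample of the transactions. Santoro, Tonon, and Vandin gave the sample size $(2/\varepsilon^2)(d+\ln(1/\delta))$, where $d$ bounds the VC-dimension and the leading constant is an experimental estimate. We determine the optimal sample size to first order, including its constant, for every distribution of transaction lengths and every frequency threshold. The result covers sequences of itemsets over unrestricted ground sets and strings over each fixed alphabet. For transactions of item-length $\ell$ and a fixed threshold at most $1/2$, the optimal size is $(2\ln\varphi+o(1))\ell/\varepsilon^2$ as $\ell\to\infty$ and $\varepsilon\to0$. Here $\varphi=2$ for sequences of itemsets, and $\varphi$ is the golden ratio for binary strings. The lower bound holds for every algorithm that works from a random sample. We also prove bounds with explicit constants. One of them replaces $d$ by $d\ln2+O(\sqrt d)$ for fixed $\delta$, and the coefficient $\ln 2$ cannot be lowered.

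**Keywords:** data mining; sequential patterns; sampling; sample complexity; minimax lower bounds

## 1. Introduction

Sequential pattern mining [1] asks for the sequences that are contained in at least a fraction $\theta$ of the transactions of a dataset. When the dataset is large, one can mine a random sample and accept an error $\varepsilon$ with failure probability $\delta$. The same statistical problem arises when the dataset is itself a sample from an unknown process, whose *true* frequent patterns are the target. In both cases one needs to know how many transactions are required.

Santoro, Tonon, and Vandin [2] answered this question using the *s-bound* $d$, the largest integer such that the dataset has $d$ distinct transactions of item-length at least $d$. Their Theorem 3 states that

$$m\ge \frac{2}{\varepsilon^2}\Big(d+\ln\frac1\delta\Big) \tag{1}$$

transactions estimate all frequencies within $\varepsilon/2$, with probability at least $1-\delta$. Its proof uses a VC-dimension bound [3] whose unspecified constant is set to $0.5$ on experimental evidence [4]. It therefore establishes (1) up to a constant factor.

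Hoeffding's inequality estimates $N$ frequencies from about $(2/\varepsilon^2)\ln N$ transactions, and this is tight for independent events of probability $1/2$. Patterns are far from independent: the exponentially many subsequences of a transaction overlap heavily. One might therefore expect chaining, Rademacher averages, or a better estimator to improve on counting subsequences. We show that, in the worst case, none of them gains even a constant factor over a suitably weighted count. This holds already for binary strings.

### 1.1. Our Contributions

- We determine the sample complexity to first order (Theorem 4). It is $(2/\varepsilon^2)\,V_\theta\ln\varphi_h$, up to arbitrarily small relative changes in this value and in $\theta$, and an additive $O(1/\varepsilon^2)$. Here $V_\theta$ is an explicit function of the histogram of transaction lengths, and $\varphi_h$ depends only on the alphabet size $h$.
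- We prove the lower bound for all algorithms, even those that know the histogram. Its main ingredient is a family of strings, over any alphabet with at least two letters, on which the union bound over subsequences is asymptotically tight.
- We replace (1) by the fully proved sample size $(2/\varepsilon^2)\big(\sqrt{d\ln2+\ln(4/\delta)}+\sqrt2\big)^2$ (Theorem 2), and show that $\ln 2$ is the optimal coefficient (Corollary 1).
- We bound the maximum deviation through a *capacity index*, again with the optimal leading coefficient (Theorem 1). This index can be smaller than $d$ by an arbitrarily large factor. It can be evaluated on the sample, so the bound also applies to true frequent patterns.

### 1.2. Related Work

For itemsets, Chakaravarthy et al. [5] obtained sample sizes by counting the subsets of a transaction, and Riondato and Upfal [6] used the VC-dimension. For sequences, Servan-Schreiber et al. [7] bounded the VC-dimension through the *capacity*, the number of distinct subsequences of a transaction. Reference [2], the work closest to ours, relaxes their index to the s-bound and also studies Rademacher complexity. MCRapper [8] computes sharper Monte Carlo Rademacher bounds after the sample is drawn. These can be smaller than our bounds on a particular dataset, but methods based on them are subject to our worst-case lower bound.

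DiCicco and Reichman [9] studied the VC-dimension of subsequence containment, and Liberty et al. [10] proved space lower bounds for itemset frequency sketches. Such results do not determine the leading constant of the sample size, and we know of no earlier work that does so for sequential patterns.

Several of our ingredients have precedents. Pellegrina and Vandin [11] bound sample sizes for betweenness centrality through the average path length, and our weighted union bound is in the same spirit. Frequency-dependent deviation bounds are the subject of local Glivenko–Cantelli theory [12]. Flaxman et al. [13] showed that cyclic strings have the most subsequences and found their growth rate. Our hard transactions evaluate a version of the tribes function [14], much as monotone branching programs evaluate read-once formulas [15]. The passage to arbitrary algorithms adapts the symmetry argument behind the Hájek–Le Cam minimax theorem [16].

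## 2. Preliminaries

This section defines the mining problem and its sample complexity, and lists the probabilistic results that we use.

### 2.1. Sequential Pattern Mining

A *sequence* is a non-empty finite list of non-empty itemsets from a finite ground set. Its *item-length* $\|\tau\|$ is the sum of the sizes of its itemsets. We write $p\sqsubseteq\tau$ if the itemsets of $p$ are contained, in order, in distinct itemsets of $\tau$. A *string* is a sequence of singletons. The *capacity* $c(\tau)\le2^{\|\tau\|}$ is the number of sequences $p\sqsubseteq\tau$.

For a distribution $\pi$ on sequences, the *frequency* of $p$ is $f(p)=\pi\{\tau:p\sqsubseteq\tau\}$. We identify a dataset $\mathcal D$, a finite bag of sequences, with the distribution of a uniformly chosen transaction. Throughout, $S$ consists of $m$ independent draws from $\pi$, and $f_S(p)$ is the frequency of $p$ in $S$. The *maximum deviation* is $\sup_p|f_S(p)-f(p)|$. We write $FSP(S,\theta)=\{(p,f_S(p)):f_S(p)\ge\theta\}$.

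**Definition 1** ([2,7]). Consider a set of pairs $(p,f_p)$, each satisfying $|f_p-f(p)|\le\varepsilon/2$. It is an *$\varepsilon$-approximation* at threshold $\theta$ if it includes every $p$ with $f(p)\ge\theta$ and no $p$ with $f(p)<\theta-\varepsilon$. It is a *false positives free (FPF) $\varepsilon$-approximation* if it includes every $p$ with $f(p)\ge\theta+\varepsilon$ and no $p$ with $f(p)<\theta$.

If the maximum deviation is at most $\varepsilon/2$, then $FSP(S,\theta-\varepsilon/2)$ and $FSP(S,\theta+\varepsilon/2)$ are approximations of these two kinds, respectively.

### 2.2. Sample Complexity

The *profile* $\nu$ of a dataset is the distribution of its item-lengths. Thus a profile is a finitely supported distribution on the positive integers with rational masses.

**Definition 2.** For an integer $h\ge2$, let $m_h^*(\nu,\theta,\varepsilon,\delta)$ be the least $m$ for which some randomized algorithm has the following property. For every dataset of strings over $h$ letters with profile $\nu$, given $S$ and all the parameters, it returns an $\varepsilon$-approximation with probability at least $1-\delta$. Define $m_\infty^*$ in the same way for datasets of arbitrary sequences over arbitrary finite ground sets.

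Let $\varphi_h\in(1,2)$ solve $\sum_{i=1}^h\varphi_h^{-i}=1$, and put $\varphi_\infty=2$. Then $\varphi_2=(1+\sqrt5)/2$, and $\varphi_h=2-\varphi_h^{-h}$ increases to $2$. For $u\in[0,1]$ and $\theta\ge0$, define

$$\psi_\theta(u)=\begin{cases}0,&u\le\theta,\\ 4\theta(1-\theta/u),&\theta<u<2\theta,\\ u,&u\ge2\theta,\end{cases}
\qquad V_\theta(\nu)=\max_{\ell\ge1}\ \ell\,\psi_\theta\big(\nu([\ell,\infty))\big).$$

For $u>\theta$, the value $\psi_\theta(u)$ is the maximum of $4u\alpha(1-\alpha)$ over $\theta/u\le\alpha\le1$. The function $\psi_\theta(u)$ is at most $u$, non-decreasing in $u$, and non-increasing in $\theta$. By Markov's inequality, $V_\theta$ is at most the average item-length.

**Example 1.** Suppose that 99% of the transactions have item-length 10 and the others have item-length 500. Then $V_\theta=10$ for every $\theta\le1/2$, while the s-bound can be 500.

### 2.3. Probabilistic Tools

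Let $\Lambda_a(\lambda)=\ln(1-a+ae^\lambda)-a\lambda\ge0$ be the log-moment generating function of a centered Bernoulli variable with parameter $a$. For all real $\lambda$,

$$\Lambda_a(\lambda)\le\frac{\lambda^2}{8},\qquad
\Lambda_a(\lambda)\le\frac{a(1-a)\lambda^2e^{|\lambda|}}2,\qquad
\Lambda_a(\lambda)\le\frac{\lambda^2}{4y}\quad\text{if } a\le e^{-y},\ y>0. \tag{2}$$

The first bound is Hoeffding's lemma. The second follows from $e^v\le1+v+v^2e^{|v|}/2$. The third follows from the Kearns–Saul inequality [17]; see Theorem 4 and the proof of Lemma 7(a) in Reference [18].

We also use two standard results.

- **Dvoretzky–Kiefer–Wolfowitz (DKW) inequality** [19]. The empirical distribution function of $m$ i.i.d. real variables is uniformly within $t$ of the true one, except with probability at most $2e^{-2mt^2}$.
- **Sudakov–Fernique inequality** [20]. If finite centered Gaussian families satisfy $\mathbb E(G_i-G_j)^2\ge\mathbb E(H_i-H_j)^2$ for all $i,j$, then $\mathbb E\max_iG_i\ge\mathbb E\max_iH_i$.

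Recall also that the expected maximum of $N$ independent standard Gaussians is $(1+o(1))\sqrt{2\ln N}$.

## 3. Capacity Index of Sequential Patterns

In this section we prove the upper bounds. We first bound the maximum deviation, then derive a sample size from the s-bound, and finally take the threshold into account. We write $L=\ln(4/\delta)$, where $\delta\in(0,1)$.

**Definition 3.** The *capacity index* of $\pi$ at threshold $\theta$ is
$$W_\theta(\pi)=\sup_{s\ge0}\ s\,\psi_\theta\big(\pi\{\tau:\ln c(\tau)\ge s\}\big).$$
We write $W=W_0$.

The growth rate in the next lemma is that of Reference [13].

**Lemma 1** (Proof in Appendix A). *A dataset with profile $\nu$ satisfies $W_\theta\le V_\theta(\nu)\ln2$. If it consists of strings over $h$ letters, then also $W_\theta\le V_\theta(\nu)\ln\varphi_h+\ln2$.*

### 3.1. An Upper Bound to the Maximum Deviation

Fix $\gamma\in(0,1)$. Patterns of frequency zero almost surely do not occur in $S$, so we ignore them. For any other pattern $p$, define $x=x_p\ge0$ by

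$$e^{-x}=\sum_{\tau\sqsupseteq p}\frac{\pi(\tau)}{c(\tau)}.$$

Exchanging the sums gives $\sum_pe^{-x_p}=1$.

Put $s=(1-\gamma)x$, and call $\tau$ *long* if $\ln c(\tau)\ge s$ and *short* otherwise. We use the following quantities, all of which depend on $p$:

- $u$ is the probability of a long transaction, and $\hat u$ is the fraction of long transactions in $S$;
- $\alpha$ is the probability that $p\sqsubseteq\tau$ given that $\tau$ is long, with $\alpha=0$ if $u=0$;
- $b$ is the probability that $\tau$ is short and contains $p$;
- $z=x+L$, $\ v=\min\{u,\hat u\}$, and $\rho=\min\{1-u,\,2/(\gamma x)\}$, where $2/0=\infty$.

Since $e^{-x}\ge be^{-s}$, we have

$$f(p)=u\alpha+b,\qquad b\le e^{-\gamma x}. \tag{3}$$

Let $\Delta$ be the largest absolute difference between the empirical and true probabilities of the events $\{\ln c(\tau)\ge s'\}$, over all $s'$. By the DKW inequality, $\Delta\le\sqrt{L/(2m)}$ except with probability $\delta/2$.

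**Lemma 2.** *Fix $p$, and let $\lambda\ne0$ be a function of $\hat u$. With probability at least $1-e^{-z}$,*
$$\operatorname{sgn}(\lambda)\big(f_S(p)-f(p)\big)\le\frac{z/m+v\Lambda_\alpha(\lambda)+\rho\lambda^2/8}{|\lambda|}+\Delta .$$

**Proof.** Let $\beta=b/(1-u)$, with $\beta=0$ if $u=1$. Put $M_a=\lambda^{-1}\ln(1-a+ae^\lambda)\in[0,1]$ and $M=\hat uM_\alpha+(1-\hat u)M_\beta$.

Condition on which sampled transactions are long. This fixes $\lambda$, and the occurrences of $p$ become independent Bernoulli variables with parameters $\alpha$ or $\beta$. Hence $\exp(\lambda m(f_S(p)-M))$ has conditional mean 1. By Markov's inequality, $\operatorname{sgn}(\lambda)(f_S(p)-M)\le z/(m|\lambda|)$ except with probability $e^{-z}$.

Using $M_a=a+\Lambda_a(\lambda)/\lambda$, we obtain the two identities
$$\begin{aligned}
M-f(p)&=\frac{u\Lambda_\alpha(\lambda)+(1-u)\Lambda_\beta(\lambda)}{\lambda}+(\hat u-u)(M_\alpha-M_\beta)\\
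&=\frac{\hat u\Lambda_\alpha(\lambda)+(1-u)\Lambda_\beta(\lambda)}{\lambda}+(\hat u-u)(\alpha-M_\beta).
\end{aligned}$$
In each, the last term has absolute value at most $\Delta$. We use the one in which $\Lambda_\alpha$ has coefficient $v$.

It remains to show that $(1-u)\Lambda_\beta(\lambda)\le\rho\lambda^2/8$. The bound $(1-u)\lambda^2/8$ follows from (2). Moreover, $\Lambda_a(\lambda)$ is concave in $a$ and vanishes at $a=0$. So (2) and (3) give $(1-u)\Lambda_\beta(\lambda)\le\Lambda_b(\lambda)\le\lambda^2/(4\gamma x)$. □

We apply Lemma 2 at most twice for each pattern, once for each sign. The total failure probability is then at most $2\sum_pe^{-x_p-L}=\delta/2$. To choose $\lambda$ we use the following computation:

$$\sigma z\le K,\quad |\lambda|=z\sqrt{\frac8{mK}}\quad\Longrightarrow\quad\frac{z/m+\sigma\lambda^2/8}{|\lambda|}\le\sqrt{\frac K{2m}}. \tag{4}$$

**Theorem 1.** *Fix $\gamma,\delta\in(0,1)$, and let $W^*=\min\{W(\pi),W(S)\}$. With probability at least $1-\delta$,*
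$$\sup_p|f_S(p)-f(p)|\le\frac1{\sqrt{2m}}\left(\sqrt{\frac{W^*}{1-\gamma}+\frac2\gamma+L}+\sqrt L\right).$$

**Proof.** For each $p$ let $K_p=vx+2/\gamma+L$, which is a function of $\hat u$. Since $v+\rho\le1$ and $\rho x\le2/\gamma$, we have $(v+\rho)z\le K_p$. Lemma 2, the first bound of (2), and (4) give
$$|f_S(p)-f(p)|\le\sqrt{K_p/(2m)}+\Delta$$
for all $p$, except with probability $\delta/2$. Finally, $vx=vs/(1-\gamma)\le W^*/(1-\gamma)$, and $\Delta\le\sqrt{L/(2m)}$ except with probability $\delta/2$. □

### 3.2. Sample Size from the s-Bound

A few distinct transactions that are very long and often repeated can make $W$ larger than $d$. The following direct counterpart of (1) covers this situation as well.

**Theorem 2** (Proof in Appendix A). *Let $\mathcal D$ have s-bound $d$. If*
$$m\ge\frac2{\varepsilon^2}\Big(\sqrt{d\ln2+\ln(4/\delta)}+\sqrt2\Big)^2,$$
*then the maximum deviation is at most $\varepsilon/2$ with probability at least $1-\delta$.*

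### 3.3. Sample Size for a Given Threshold

Definition 1 does not require accurate estimates for patterns far below the threshold. This allows us to replace $W$ by its thresholded version.

**Theorem 3** (Proof in Appendix A). *For $\eta\in(0,1/2)$ and $\delta\in(0,1)$ there are $C,\varepsilon_0>0$ with the following property. For every $\pi$, every $\theta\in(0,1]$, every $0<\varepsilon\le\varepsilon_0\theta$, and*
$$m\ge\frac2{\varepsilon^2}\Big((1+\eta)W_{(1-\eta)\theta}(\pi)+C\Big),$$
*with probability at least $1-\delta$ the set $FSP(S,\theta-\varepsilon/2)$ is an $\varepsilon$-approximation and $FSP(S,\theta+\varepsilon/2)$ is an FPF $\varepsilon$-approximation.*

## 4. Sample Complexity of Sequential Patterns

We now state the main result.

**Theorem 4.** *Let $h\in\{2,3,\dots\}\cup\{\infty\}$ and $\eta,\delta\in(0,1/2)$. There are $C,\varepsilon_0>0$, depending only on $h,\eta,\delta$, such that for every profile $\nu$, every $\theta\in(0,1]$, and every $0<\varepsilon\le\varepsilon_0\theta$,*
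$$(1-\eta)\,V_{(1+\eta)\theta}(\nu)\ln\varphi_h-C\ \le\ \frac{\varepsilon^2}{2}\,m_h^*(\nu,\theta,\varepsilon,\delta)\ \le\ (1+\eta)\,V_{(1-\eta)\theta}(\nu)\ln\varphi_h+C .$$
*The same bounds hold for FPF $\varepsilon$-approximations.*

**Corollary 1.** *Fix $h$, $\theta\in(0,1)$, and $\delta\in(0,1/2)$, and let all transactions have item-length $\ell$. As $\ell\to\infty$ and $\varepsilon\to0$, at any relative rates,*
$$m_h^*=(1+o(1))\,\frac{2\ell\ln\varphi_h}{\varepsilon^2}\cdot\begin{cases}1,&\theta\le1/2,\\4\theta(1-\theta),&\theta>1/2.\end{cases}$$
*In particular, the coefficient $\ln2$ in Theorem 2 cannot be lowered. Nor can $W^*/(1-\gamma)$ in Theorem 1 be replaced by $c'W^*$ with $c'<1$, even for binary strings.*

**Proof.** Here $V_\theta=\ell\psi_\theta(1)$, and $\psi_\theta(1)$ is positive and continuous in $\theta$. The formula follows from Theorem 4, since $\eta$ is arbitrary. These datasets have s-bound at most $\ell$ and $W\le\ell\ln\varphi_h+\ln2$. A smaller coefficient in either theorem would therefore contradict the formula at $\theta=1/4$. □

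The upper bound of Theorem 4 follows from Theorem 3 and Lemma 1. The rest of this section proves the lower bound. Until its last paragraph, $h$ is finite and $\varphi=\varphi_h$.

### 4.1. Transactions That Test a Pattern

Let $P$ be the string listing the $h$ letters once each. We call it a *period*, and denote its first and last letters by $\mathtt a$ and $\mathtt z$. Powers denote repetition.

The *greedy embedding* matches each letter of a pattern as early as possible, and it succeeds whenever any embedding exists. Say that $p$ *fills* $\tau$ if its greedy embedding ends at the last position of $\tau$. In that case $p$ is not a subsequence of any proper prefix of $\tau$. If $p$ fills $\tau$ and $p'$ fills $\tau'$, then $pp'$ fills $\tau\tau'$.

For a string $x$ that fills $P^n$, let $E(x)\subseteq[nh]=\{1,\dots,nh\}$ be the set of positions of its greedy embedding. We need two facts.

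1. *At least $\varphi^{nh-h}$ strings fill $P^n$.* The gaps of $E(x)$, starting from position 0, identify these strings with the compositions of $nh$ into parts from $[h]$. The number $N_j$ of such compositions of $j$ is at least 1 for $0\le j<h$, and $N_j=\sum_{i=1}^hN_{j-i}$ for $j\ge h$. Induction gives $N_j\ge\varphi^{j-h}$.
2. *A string that fills $P^n$ has only one embedding in $P^n$.* Each gap of any embedding is positive and congruent modulo $h$ to the greedy gap, so it is at least as large. The greedy gaps already sum to $nh$.

Fix $w\ge1$. For $Y\in[nh]^w$, let $P_Y^n$ be $P^n$ with the positions listed in $Y$ deleted. Say that $x$ *passes* $Y$ if no entry of $Y$ lies in $E(x)$. Define

$$\bar x=x\,\mathtt z^w\mathtt a^w\mathtt z,\qquad T'(Y)=P^n_Y\,P^w\,\mathtt a^w\mathtt z^w,\qquad T(Y)=T'(Y)\,P^w .$$

The *block* $\bar x$ fills $P^{n+2w}$. The *test* $T(Y)$ is designed so that a passing block gains $w$ periods, and later tests cannot take that gain away.

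Now fix $J,B\ge1$ and put $N=J(n+2w)$. Given $B$ *groups* $\mathbf x^i=(x^i_1,\dots,x^i_J)$ of strings that fill $P^n$, define the pattern

$$p(\mathbf x^1,\dots,\mathbf x^B)=\mathtt a\ \bar x^1_1\cdots\bar x^1_J\ \cdots\ \bar x^B_1\cdots\bar x^B_J .$$

For $i\in[B]$ and $\omega=(Y_1,\dots,Y_J)\in\Omega:=([nh]^w)^J$, let $\tau(i,\omega)$ be the string

$$\mathtt a\,P^{(i-1)N}\,T(Y_1)\cdots T(Y_J)\,P^{(B-i)N} \tag{5}$$

with its last $w$ periods removed. Its length is at most $BNh+2wJ\le(B+1)Nh$. Let $\chi_{\mathbf x}(\omega)$ be 1 if $x_j$ passes $Y_j$ for some $j$, and 0 otherwise.

**Lemma 3.** *For every $k\ge0$, we have $p(\mathbf x^1,\dots,\mathbf x^B)\sqsubseteq\mathtt z^k\tau(i,\omega)$ if and only if $\chi_{\mathbf x^i}(\omega)=1$.*

**Proof.** We first prove three statements about a single test.

(i) *If $x$ passes $Y$, then $\bar x\sqsubseteq T'(Y)$.* Embed $x$ in $P^n_Y$, then $\mathtt z^w$ in $P^w$, and then $\mathtt a^w\mathtt z$ in $\mathtt a^w\mathtt z^w$.

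(ii) *In every case, $\bar x\sqsubseteq P^wT'(Y)$.* The deletions damage at most $w$ periods. Thus $P^wP^n_YP^w$ has at least $n+w$ intact periods and contains $x\mathtt z^w$. The rest embeds as in (i).

(iii) *If $x$ does not pass $Y$, then $\bar x$ fills $T(Y)$.* The prefix $P^n_YP^w$ has at least $n$ intact periods, so it contains $x$. It does not contain $x\mathtt z^w$, whose only embedding in $P^{n+w}$ uses a deleted position. After this prefix, the greedy embedding has therefore matched $x\mathtt z^j$ for some $0\le j<w$. It matches nothing in $\mathtt a^w$, and exactly the remaining $w-j$ copies of $\mathtt z$ in $\mathtt z^w$. Finally, $\mathtt a^w\mathtt z$ fills $P^w$.

We turn to the whole pattern. The prefix $\mathtt z^k$ is irrelevant because the pattern starts with $\mathtt a$. If $\chi_{\mathbf x^i}(\omega)=0$, then by (iii) the pattern fills (5), so it does not occur in the proper prefix $\tau(i,\omega)$.

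Otherwise, let $j$ be the first passing index. All earlier blocks fill their parts of (5), and $\bar x^i_j$ embeds in $T'(Y_j)$ by (i). By (ii), each later block of group $i$ embeds in the final $P^w$ of the preceding test followed by its own $T'$. What remains of $\tau(i,\omega)$ is $P^{(B-i)N}$, which contains the remaining groups. □

### 4.2. Tightness of the Union Bound

Let $R=|\Omega|$, let $(g_\omega)_{\omega\in\Omega}$ be independent standard Gaussians with average $\bar g$, and put $Z_\omega=(g_\omega-\bar g)/\sqrt R$. The vector $Z$ is the limit of the rescaled sampling error for the uniform distribution on $\Omega$. The next lemma shows that the functions $\chi_{\mathbf x}$ deviate almost as much as $\varphi^{Nh}$ independent events would.

**Lemma 4.** *For every $\xi\in(0,1/4)$ there are $w,n\ge1$, a number $\kappa\in(0,\xi]$, and a set $\mathcal C$ of strings that fill $P^n$, such that the following holds for every $J\ge1$. Each $\chi_{\mathbf x}$ with $\mathbf x\in\mathcal C^J$ has mean $\alpha=1-(1-\kappa)^J$ under the uniform distribution on $\Omega$, and*
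$$\Gamma:=\mathbb E\max_{\mathbf x\in\mathcal C^J}\langle Z,\chi_{\mathbf x}\rangle\ \ge\ (1-\xi)\sqrt{2\alpha(1-\alpha)\,Nh\ln\varphi}.$$

**Proof.** Choose $\zeta\in(0,1/2)$ whose binary entropy, in nats, satisfies $H(\zeta)<\xi\ln\varphi$. Choose $w$ so that $(1-\zeta/2)^w\le\xi$ and $(1-1/h)^w\le\xi$.

At least $\varphi^{nh-h}/(nh)$ of the strings that fill $P^n$ have a common length. As in the Gilbert–Varshamov bound, take a maximal subset $\mathcal C$ of them in which $|E(x)\triangle E(x')|>\zeta nh$ for all $x\ne x'$. A Hamming ball of radius $\zeta nh$ has at most $e^{H(\zeta)nh}$ elements, so
$$\ln|\mathcal C|\ge nh\big(\ln\varphi-H(\zeta)\big)-O(\ln n).$$
Fix $n$ so large that $|\mathcal C|\ge2$ and the expected maximum of $|\mathcal C|$ independent standard Gaussians is at least
$$\sqrt{2(1-\xi)(n+2w)h\ln\varphi}. \tag{6}$$

Let $r=1-|E(x)|/(nh)$, which is the same for all $x\in\mathcal C$ and lies in $(0,1-1/h]$. Each $x\in\mathcal C$ passes a uniform $Y$ with probability $\kappa=r^w\in(0,\xi]$. This gives the formula for $\alpha$. Two distinct members of $\mathcal C$ both pass with probability at most $(r-\zeta/2)^w\le\xi\kappa$. With $\kappa'=(1-\xi)\kappa$, they therefore both fail with probability at most
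$$1-2\kappa+\xi\kappa\le(1-\kappa)(1-\kappa').$$

Suppose that $\mathbf x$ and $\mathbf x'$ differ in $k$ coordinates. The tests are independent, so $\Pr(\chi_{\mathbf x}=\chi_{\mathbf x'}=0)\le(1-\alpha)(1-\kappa')^k$. Since the two functions have equal means,
$$\begin{aligned}
\mathbb E\langle Z,\chi_{\mathbf x}-\chi_{\mathbf x'}\rangle^2=\Pr(\chi_{\mathbf x}\ne\chi_{\mathbf x'})
&\ge2(1-\alpha)\big(1-(1-\kappa')^k\big)\\
&\ge2(1-\alpha)\frac kJ\big(1-(1-\kappa')^J\big)\ \ge\ 2(1-\xi)\alpha(1-\alpha)\frac kJ .
\end{aligned}$$
The last two steps use the concavity of $k\mapsto1-(1-\kappa')^k$ and of $t\mapsto1-(1-t)^J$.

The final expression is the increment variance of the Gaussian family
$$\sqrt{(1-\xi)\alpha(1-\alpha)/J}\ \sum_{j=1}^Jg_{j,x_j},\qquad \mathbf x\in\mathcal C^J,$$
where the $g_{j,x}$ are independent standard Gaussians. This family is maximized one coordinate at a time. The Sudakov–Fernique inequality and (6) now give the claim. □

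### 4.3. A Lower Bound for All Algorithms

To rule out every estimator, we use two distributions that explain a sample equally well and whose difference is twice the sampling error.

**Lemma 5** (Proof in Appendix A). *Fix $\Omega$. For each $k\ge1$ there are random probability vectors $q,q'$ on $\Omega$ and a random sequence $\boldsymbol\omega\in\Omega^k$ such that:*

1. *given $q$, the entries of $\boldsymbol\omega$ are independent draws from $q$;*
2. *$(q,\boldsymbol\omega)$ and $(q',\boldsymbol\omega)$ have the same law;*
3. *as $k\to\infty$, $q$ tends to the uniform vector in probability, and $\sqrt k(q-q')$ tends to $2Z$ in distribution.*

**Proof of the lower bound in Theorem 4.** Fix $\xi\le\eta^2/12$ sufficiently small in terms of $\eta$ and $\delta$, and take $w,n,\kappa,\mathcal C$ from Lemma 4. We will then take $C$ large and $\varepsilon_0$ small.

*Step 1: parameters.* Let $\ell$ attain $V=V_{(1+\eta)\theta}(\nu)$, and put $u=\nu([\ell,\infty))$. The claim is trivial unless $V>C$. We may thus assume $\ell>C$ and $u>(1+\eta)\theta$.

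Let $\alpha_0=\max\{1/2,(1+\eta/2)\theta/u\}$, so that $1-\alpha_0\ge\eta/3$. Let $J$ be the least integer with $\alpha:=1-(1-\kappa)^J\ge\alpha_0$. Then $\alpha\le\alpha_0+\xi$, and hence $1-\alpha\ge(1-\eta/4)(1-\alpha_0)$. Since $4u\alpha_0(1-\alpha_0)=\psi_{(1+\eta/2)\theta}(u)$, the number $\Psi=4u\alpha(1-\alpha)$ satisfies
$$\ell\Psi\ge(1-\eta/4)V,\qquad\Psi\ge\eta u/2. \tag{7}$$

Set
$$B=\Big\lfloor\frac{\ell}{Nh}\Big\rfloor-1,\qquad m=\Big\lfloor\Big(1-\frac\eta2\Big)\frac{2\Psi\ell\ln\varphi}{\varepsilon^2}\Big\rfloor,\qquad k=\Big\lceil(1+\xi)\frac{mu}{B}\Big\rceil .$$
By (7), it suffices to show that no algorithm succeeds with $m$ transactions. This also excludes smaller samples, since an algorithm may ignore transactions.

The integer $J$ ranges over a finite set that depends only on $h,\eta,\xi$. All limits below are therefore uniform in $J$. Taking $C$ large makes $B$ as large as we wish, with $BNh\ge(1-\xi)\ell$. By (7) and $u/\varepsilon\ge1/\varepsilon_0$, taking $\varepsilon_0$ small makes $mu/B\ge mu/\ell$ as large as we wish. In particular, we may assume $k\le(1+2\xi)mu/B$.

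*Step 2: the distributions.* Let $\mathbf q=(q_1,\dots,q_B)$ be probability vectors on $\Omega$. Define $\pi_{\mathbf q}$ as follows. Draw a length $l$ from $\nu$. If $l<\ell$, output $\mathtt z^l$. Otherwise draw $i$ uniformly from $[B]$ and $\omega$ from $q_i$, and output $\tau(i,\omega)$ padded to length $l$ with leading copies of $\mathtt z$. This distribution has profile $\nu$.

Let $\mathcal P$ be the set of patterns $p(\mathbf x^1,\dots,\mathbf x^B)$ with all $\mathbf x^i\in\mathcal C^J$. By Lemma 3, their frequencies are
$$f_{\mathbf q}(p)=\frac uB\sum_{i=1}^B\langle q_i,\chi_{\mathbf x^i}\rangle. \tag{8}$$
Call $\mathbf q$ *admissible* if all these frequencies exceed $\theta+\varepsilon$.

Suppose that an algorithm returns an approximation of either kind, with probability at least $1-\delta$, on every dataset of strings over $h$ letters with profile $\nu$. Let $\hat f(p)$ be the frequency it reports for $p$, or 0 if it omits $p$. For every admissible $\mathbf q$,
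$$\Pr_{\pi_{\mathbf q}}\Big(\max_{p\in\mathcal P}|\hat f(p)-f_{\mathbf q}(p)|\le\varepsilon/2\Big)\ge1-\delta. \tag{9}$$
For rational $\mathbf q$ this holds because $\pi_{\mathbf q}$ is a dataset. Admissibility is an open condition, and both $f_{\mathbf q}$ and the law of $S$ are continuous in $\mathbf q$. Rational approximation thus gives (9) for any admissible $\mathbf q$ with $\varepsilon/2+t$ in place of $\varepsilon/2$, and we let $t\downarrow0$.

*Step 3: a coupling.* Draw the lengths and group indices of the $m$ sampled transactions; their law does not depend on $\mathbf q$. Let $m_i$, a binomial variable with mean $mu/B$, count the transactions in group $i$. Independently, draw $B$ independent triples $(q_i,q_i',\boldsymbol\omega_i)$ from Lemma 5.

If $m_i\le k$, use the first $m_i$ entries of $\boldsymbol\omega_i$ for the transactions of group $i$. If $m_i>k$, draw the missing entries from $q_i$ and reset $q_i'$ to $q_i$. Given $\mathbf q$, the resulting $S$ is a sample from $\pi_{\mathbf q}$. Conditionally on the lengths and indices the groups are independent, so Lemma 5 shows that $(\mathbf q,S)$ and $(\mathbf q',S)$ have the same law.

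The expected $\ell_1$-distance of $q_i$ from the uniform vector tends to 0 as $k\to\infty$. By Markov's inequality, for large $k$ its average over the groups is at most $\xi$ with probability at least $1-\xi$. On this event, (8) gives
$$f_{\mathbf q}(p)\ge u(\alpha-\xi)\ge(1-2\xi)(1+\eta/2)\theta>\theta+\varepsilon$$
for all $p\in\mathcal P$, provided $\varepsilon_0$ is small. Thus $\mathbf q$ is admissible with probability at least $1-\xi$.

*Step 4: separation.* For $y\in\mathbb R^\Omega$, let
$$\Phi(y)=\tfrac12\Big(\max_{\mathbf x\in\mathcal C^J}\langle y,\chi_{\mathbf x}\rangle-\min_{\mathbf x\in\mathcal C^J}\langle y,\chi_{\mathbf x}\rangle\Big)\ge0.$$
The symmetry of $Z$ gives $\mathbb E\Phi(Z)=\Gamma$. The groups of a pattern can be chosen independently of one another, so (8) implies
$$D:=\max_{p\in\mathcal P}|f_{\mathbf q}(p)-f_{\mathbf q'}(p)|\ge\frac uB\sum_{i=1}^B\Phi(q_i-q_i').$$

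Choose $M$ with $\mathbb E\min\{2\Phi(Z),M\}>2(1-\xi)\Gamma$. Before the resets, the variables $\min\{\sqrt k\,\Phi(q_i-q_i'),M\}$ are independent and bounded. By Lemma 5, their mean is at least $2(1-\xi)\Gamma$ for large $k$. By Chebyshev's inequality, for large $B$ their average is at least $2(1-2\xi)\Gamma$ with probability at least $1-\xi/2$.

Each group is reset with probability at most $B/(\xi^2mu)$, again by Chebyshev's inequality. By Markov's inequality, for large $mu/B$ the resets lower the average by at most $2\xi\Gamma$, with probability at least $1-\xi/2$. Hence, with probability at least $1-\xi$,
$$D^2\ge(1-3\xi)^2\,\frac{4u^2\Gamma^2}{k}\ge\frac{(1-3\xi)^2(1-\xi)^3}{1+2\xi}\cdot\frac{2\Psi\ell\ln\varphi}{m}>\varepsilon^2 .$$
The second inequality uses Lemma 4 and Step 1. The third holds by the choice of $m$, when $\xi$ is small.

*Step 5: conclusion.* By (9) and Step 3, $\hat f$ is within $\varepsilon/2$ of $f_{\mathbf q}$ on $\mathcal P$ with probability at least $(1-\xi)(1-\delta)$. By equality of laws, the same holds for $f_{\mathbf q'}$. These two events cannot both occur when $D>\varepsilon$. Therefore $2(1-\xi)(1-\delta)\le1+\xi$, which is false for small $\xi$ because $\delta<1/2$.

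Finally, let $h=\infty$. Choose a finite $h'$ with $(1-\eta/2)\ln\varphi_{h'}\ge(1-\eta)\ln2$. Since $m^*_\infty\ge m^*_{h'}$, the claim follows from the finite case with $\eta/2$ in place of $\eta$. □

## 5. Algorithms for Frequent and True Frequent Sequential Pattern Mining

Our bounds can be used in the mining scheme of Reference [2] without computing any capacity. By Lemma 1, the number $\overline W=V_0(\nu)\ln2$ bounds the capacity index, and one scan of the data computes it. Taking $\gamma=\sqrt2/(\sqrt{\overline W}+\sqrt2)$ in Theorem 1 shows that

$$m\ge\frac2{\varepsilon^2}\left(\sqrt{\Big(\sqrt{\overline W}+\sqrt2\Big)^2+L}+\sqrt L\right)^2 \tag{10}$$

transactions give maximum deviation at most $\varepsilon/2$ with probability at least $1-\delta$. Together with Theorem 2, this proves the correctness of Algorithm 1.

**Algorithm 1:** Mining frequent sequential patterns from a sample.

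*Data:* dataset $\mathcal D$; parameters $\theta,\varepsilon,\delta$, with $\varepsilon<2\theta$.

*Result:* an $\varepsilon$-approximation (resp. FPF $\varepsilon$-approximation), with probability at least $1-\delta$.

1. Compute the profile and the s-bound of $\mathcal D$.
2. Let $m$ be the least integer that satisfies either (10) or the condition of Theorem 2.
3. Draw a sample $S$ of $m$ transactions with replacement.
4. Return $FSP(S,\theta-\varepsilon/2)$ (resp. $FSP(S,\theta+\varepsilon/2)$).

For true frequent patterns, the dataset is the sample $S$ and $\pi$ is unknown. The next result takes the place of Theorem 4 of Reference [2].

**Corollary 2.** *Compute $\overline W$ from the profile of $S$, let $L_j=\ln(4j(j-1)/\delta)$, and put*
$$\mu=\sqrt{\frac2m}\ \min_{j\in\{2,3,\dots\}}\left(\sqrt{\frac{j\,\overline W}{j-1}+2j+L_j}+\sqrt{L_j}\right).$$
*With probability at least $1-\delta$, the maximum deviation is at most $\mu/2$. On this event, $FSP(S,\theta-\mu/2)$ is a $\mu$-approximation and $FSP(S,\theta+\mu/2)$ is an FPF $\mu$-approximation for $\pi$.*

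**Proof.** Apply Theorem 1 for each $j\ge2$, with $\gamma=1/j$ and failure probability $\delta/(j(j-1))$. These probabilities sum to $\delta$. □

## 6. Numerical Comparison

Table 1 evaluates (10) on the statistics published in Reference [2] for its enlarged datasets; we ran no new experiments. In place of $V_0$ we used the reported average item-length, plus $0.05$ to cover rounding. This can only increase our sample sizes.

**Table 1.** Sample size as a fraction of the dataset, for $\varepsilon=0.01$ and $\delta=0.1$. Our values are rounded up.

| Dataset | Reported in [2] | From (10) |
|---|---|---|
| BIBLE | 0.24 | 0.16 |
| BMS1 | 0.17 | 0.10 |
| BMS2 | 0.16 | 0.09 |
| FIFA | 0.50 | 0.37 |
| KOSARAK | 0.52 | 0.11 |
| LEVIATHAN | 0.30 | 0.25 |
| MSNBC | 0.37 | 0.07 |
| SIGN | 0.20 | 0.26 |

The proved sample size is smaller on seven of the eight datasets. On SIGN, the lower-order terms of (10) outweigh the gain in the leading term.

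## 7. Discussion

We determined, to first order, how many random transactions are needed to approximate the frequent sequential patterns. The answer is $2/\varepsilon^2$ times two factors: $V_\theta$, which depends on the lengths and the threshold, and $\ln\varphi_h$, which depends on the alphabet. Mining the sample at a shifted threshold attains this value. Since a dataset is a special case of a generative process, the lower bound also holds for true frequent patterns.

Two questions remain open. First, the constants $C$ and $\varepsilon_0$ of Theorem 4 are not explicit, and we do not know the true second-order term. Second, for sequences of itemsets over a *fixed* ground set of $h$ items, our results place the coefficient of $V_\theta$ between $\ln\varphi_h$ and $\ln2$ without identifying it. This interval shrinks exponentially with $h$, and has width below $10^{-5}$ for $h\ge17$.

## Appendix A. Missing Proofs

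**Proof of Lemma 1.** Let $c^+(\tau)=c(\tau)+1$ also count the empty subsequence. We show by induction that a string of length $\ell\ge0$ over $h$ letters has $c^+\le2\varphi_h^\ell-1$. If it has at most one distinct letter, then $c^+=\ell+1$, and the bound holds because $\varphi_h\ge3/2$.

Otherwise it has $j\ge2$ distinct letters. Classify its non-empty subsequences by their first letter. The suffixes that follow the first occurrences of these letters have distinct lengths less than $\ell$. Hence
$$c^+\le1+\sum_{i=1}^j\big(2\varphi_h^{\ell-i}-1\big)\le2\varphi_h^\ell-1 .$$

Now suppose that $\ln c(\tau)\le A\|\tau\|+A'$ for all transactions, with $A>0$ and $A'\ge0$. Given $s$, let $\ell$ be the least positive integer with $A\ell+A'\ge s$. Then $\ln c(\tau)\ge s$ implies $\|\tau\|\ge\ell$, so
$$s\,\psi_\theta\big(\pi\{\ln c\ge s\}\big)\le(A\ell+A')\,\psi_\theta\big(\nu([\ell,\infty))\big)\le AV_\theta+A'.$$
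Take $(A,A')=(\ln2,0)$ in general, and $(\ln\varphi_h,\ln2)$ for strings. □

**Proof of Theorem 2.** Let $\mathcal H$ be the set of distinct transactions of item-length greater than $d$. By the definition of the s-bound, $|\mathcal H|\le d$. Put $K=d\ln2+L$ and $t_0=\sqrt{K/(2m)}$. The hypothesis on $m$ says that $t_0+1/\sqrt m\le\varepsilon/2$.

For a pattern $p$, write $f_S(p)-f(p)=X+Y$, where $X$ comes from the transactions in $\mathcal H$ and $Y$ from the others. Hoeffding's inequality over the subsets of $\mathcal H$ gives $|X|\le t_0$ for all $p$, except with probability $2\cdot2^de^{-K}=\delta/2$.

Let $b_p$ be the probability that a transaction lies outside $\mathcal H$ and contains $p$. Such transactions have capacity at most $2^d$, so $\sum_pb_p\le2^d$. If $b_p=0$, then $Y=0$. Otherwise put $y=\ln(1/b_p)$. We allow $p$ an additional failure probability $2e^{-K-y}$, and these sum to at most $\delta/2$.

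If $y<\sqrt{2K}$, Hoeffding's inequality gives
$$|X+Y|\le\sqrt{(K+y)/(2m)}\le t_0+1/\sqrt m$$
within this failure probability.

If $y\ge\sqrt{2K}$, put $\lambda=\sqrt{8K/m}$ and $\lambda'=2y/\sqrt m\ge\lambda$. The variables $X$ and $Y$ count disjoint events, of probabilities $a$ and $b_p$, say. Since $\lambda$ and $\lambda'$ have the same sign,
$$1+a(e^\lambda-1)+b_p(e^{\lambda'}-1)\le\big(1+a(e^\lambda-1)\big)\big(1+b_p(e^{\lambda'}-1)\big).$$
The joint moment generating function is thus at most the product of the two separate ones. By (2) and Markov's inequality, except with probability $e^{-K-y}$,
$$\lambda X+\lambda'Y\le\frac{K+y}{m}+\frac{\lambda^2}8+\frac{\lambda'^2}{4y}=\lambda t_0+\frac{\lambda'}{\sqrt m}.$$
Adding $(\lambda'-\lambda)X\le(\lambda'-\lambda)t_0$ and dividing by $\lambda'$ gives $X+Y\le t_0+1/\sqrt m$. The same argument with $-\lambda$ and $-\lambda'$ bounds $-(X+Y)$. □

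**Proof of Theorem 3.** Put $t=\varepsilon/2$, $\theta'=(1-\eta)\theta$, and $W'=W_{\theta'}(\pi)$. Choose $\gamma\in(0,1)$ with $e^{2\gamma}(1+\gamma)/(1-\gamma)\le1+\eta$, and set
$$\varepsilon_0=\frac{\gamma\eta}{8},\qquad C_1=\frac8{\gamma\eta},\qquad K=\frac{W'+C_1}{1-\gamma}+\frac2\gamma+L .$$
For a suitable $C=C(\eta,\delta)$,
$$\big(e^\gamma\sqrt K+\sqrt L\big)^2\le(1+\gamma)e^{2\gamma}K+(1+1/\gamma)L\le(1+\eta)W'+C\le2mt^2.$$
Hence, except with probability $\delta/2$,
$$e^\gamma\sqrt{K/(2m)}+\Delta\le t. \tag{A1}$$

We use the notation of Section 3.1 and apply Lemma 2 at most twice per pattern, which costs a further $\delta/2$. We show that every pattern then satisfies
$$|f_S(p)-f(p)|\le t\qquad\text{or}\qquad\max\{f(p),f_S(p)\}<\theta-t. \tag{A2}$$
This proves the theorem, since a pattern of the second type is neither required nor reported.

*Case 1: $us\le W'+C_1$.* Here $K_p\le K$. The proof of Theorem 1 and (A1) give the first alternative.

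In the remaining cases $us>W'+C_1$. Then $\psi_{\theta'}(u)\ne u$, so $u<2\theta'$ and $x\ge s>C_1/(2\theta)$. By (3),
$$b\le\frac1{\gamma x}\le\frac{\eta\theta}4 .$$
Put $\lambda=z\sqrt{8/(mK)}$.

*Case 2: $u<(1-\eta/2)\theta$.* We have $\Lambda_\alpha(\lambda)\le(1-\alpha)\lambda$ and $\rho z\le K$. Lemma 2, (4), and (A1) give $f_S(p)\le u+b+t$. Also $f(p)\le u+b$. Since $u+b\le(1-\eta/4)\theta<\theta-2t$, the second alternative holds.

*Case 3: $u\ge(1-\eta/2)\theta$.* Here $\psi:=\psi_{\theta'}(u)=4\theta'(1-\theta'/u)\ge\eta\theta$. From $s\psi\le W'$ and $\psi+\rho\le1$ we obtain
$$(\psi+\rho)z\le K,\qquad z\le\frac K{\eta\theta},\qquad\lambda\le\frac4{\eta\theta}\sqrt{\frac K{2m}}\le\frac{4t}{\eta\theta}\le\gamma .$$
Let $\alpha'=\max\{\alpha,\theta'/u\}\le1$. Then $4u\alpha'(1-\alpha')\le\psi$, so the second bound of (2) gives $u\Lambda_{\alpha'}(\pm\lambda)\le e^\gamma\psi\lambda^2/8$.

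If $\alpha'=\alpha$, then Lemma 2, (4), and (A1) give the first alternative of (A2).

If $\alpha'>\alpha$, then $\Lambda_\alpha(\lambda)\le\Lambda_{\alpha'}(\lambda)+(\alpha'-\alpha)\lambda$, because $\ln(1-a+ae^\lambda)$ increases with $a$. The same three results give
$$f_S(p)\le f(p)+u(\alpha'-\alpha)+t=\theta'+b+t.$$
Also $f(p)<\theta'+b<\theta-2t$, so the second alternative holds. □

**Proof of Lemma 5.** Consider the model in which $q$ has the Dirichlet distribution with all parameters $\sqrt k$, and $\boldsymbol\omega$ consists of $k$ independent draws from $q$. Given $\boldsymbol\omega$, the vector $q$ is Dirichlet with parameters $A_\omega=\sqrt k+n_\omega$, where $n_\omega$ counts the occurrences of $\omega$ in $\boldsymbol\omega$.

We realize this model as follows. Draw $\boldsymbol\omega$ from its marginal law and, independently, standard Gaussians $g_\omega$. Let $Q_A$ be the increasing map that sends the standard Gaussian law to the Gamma law with shape $A$ and scale 1. Put $X_\omega^\pm=Q_{A_\omega}(\pm g_\omega)$, and obtain $q$ and $q'$ by normalizing $X^+$ and $X^-$ to have sum 1. Given $\boldsymbol\omega$, each of the two vectors is Dirichlet with parameters $(A_\omega)$. This proves statements 1 and 2.

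Each coordinate of $q$ has mean $1/R$ and variance $O(k^{-1/2})$. Thus $q_\omega\to1/R$ and $A_\omega/k\to1/R$ in probability. The central limit theorem for Gamma variables implies convergence of their standardized quantiles: $(Q_A(g)-A)/\sqrt A\to g$ for every $g$ as $A\to\infty$. Therefore, in probability,
$$D_\omega^\pm:=\frac{X_\omega^\pm-A_\omega}{\sqrt k}\to\pm\frac{g_\omega}{\sqrt R},\qquad\frac1k\sum_\omega X^\pm_\omega\to1 .$$
With $A=\sum_\omega A_\omega$, it follows that
$$\sqrt k\Big(q_\omega-\frac{A_\omega}{A}\Big)=\frac{D^+_\omega-(A_\omega/A)\sum_{\omega'}D^+_{\omega'}}{k^{-1}\sum_{\omega'}X^+_{\omega'}}\to Z_\omega .$$
The corresponding limit for $q'$ is $-Z_\omega$. Subtracting the two proves statement 3. □
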